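\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\err}{\mathcal{E}}

\begin{document}

\title{Removing the Error Floor for Variational Inequalities with Relatively Strongly Monotone Operators and Generalized Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Variational Inequalities below the Error Floor}
\institute{}
\maketitle

\begin{abstract}
We consider variational inequalities whose operator is $\mu$-relatively strongly monotone and is $L$-relatively smooth up to an additive term $\delta$. The known estimates for this class stop at Bregman distance $\delta/\mu$ from the solution. We remove this error floor without further assumptions on the operator. First, we propose an adaptive Mirror Prox method with a second extrapolation step, whose rate below the floor is governed by a modulus of the prox-function. For the entropy, the von Neumann entropy and self-concordant barriers, it reaches any accuracy $\varepsilon$ in $O\big(\frac L\mu\ln\frac{R_0^2}{\varepsilon}+\frac{\delta(L+\delta)}{\mu^2\varepsilon}\big)$ operator calls, in every dimension. Second, for an arbitrary prox-function in dimension $n$, we remove the floor at the cost of $O\big(n\ln(\frac{2L}{\mu}+\frac{\delta}{\mu\varepsilon})\big)$ additional calls. Lower bounds show that the modulus gives the right dimension-free rate for separable prox-functions, and that the factor $n$ is necessary in general.

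\keywords{Variational inequality \and Relative strong monotonicity \and Generalized smoothness \and Mirror Prox \and Lower complexity bounds.}
\end{abstract}

\section*{Introduction}

Variational inequalities are a common form of saddle point and equilibrium problems. When the operator is irregular with respect to a norm, it may still be regular with respect to a Bregman divergence $V$ (see \eqref{bregman} below). An additive term in the smoothness condition then allows discontinuous operators as well. This paper determines how much accuracy that term really costs.

Let $X$ be a convex subset of a finite-dimensional space $E$, and let $g:X\to E^*$. We look for a solution of the Minty variational inequality, that is, a point $x_*\in X$ with
\begin{equation}\label{VI}
\langle g(x),x_*-x\rangle\leqslant 0\quad\forall x\in X.
\end{equation}
We assume that a solution exists, that $g$ is \emph{$\mu$-relatively strongly monotone},
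\begin{equation}\label{mon}
\langle g(y)-g(x),y-x\rangle\geqslant\mu V(y,x)+\mu V(x,y)\quad\forall x,y\in X,
\end{equation}
and that $g$ is \emph{generalized relatively smooth},
\begin{equation}\label{smooth}
\langle g(y)-g(z),y-x\rangle\leqslant LV(y,z)+LV(x,y)+\delta\quad\forall x,y,z\in X.
\end{equation}
Increasing the constants if necessary, we take $L\geqslant\mu>0$ and $\delta>0$. We write $\kappa=L/\mu$. The starting point $z_0$ satisfies $V(x_*,z_0)\leqslant R_0^2$.

Conditions of this kind come from \cite{CST,Inex,RelMon}, and their use for saddle point problems is developed in \cite{JST}. Ablaev, Titov, Stonyakin, Alkousa and Gasnikov \cite{Source} proposed adaptive methods for the class \eqref{mon}--\eqref{smooth}. Their restarted method \cite[Theorem 2]{Source} guarantees $V(x_*,z)\leqslant\varepsilon+2\Omega L\delta/\mu^2$ after $\lceil2\kappa\Omega\log_2(R_0^2/\varepsilon)\rceil$ iterations, where $\Omega$ depends on the prox-function. Their best estimate \cite[Theorem 3]{Source} needs no restarts and gives
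\begin{equation}\label{old}
V(x_*,z_k)\leqslant\Big(1+\frac{\mu}{2L}\Big)^{-k}V(x_*,z_0)+\frac{\delta}{\mu}.
\end{equation}
We call the last term the \emph{error floor}. Additive errors remain in the later study of these methods \cite{Follow} and in the recent extension of the linear rate to non-potential mirror operators \cite{VB}.

The estimates without a floor that we know of use more information about $g$. Universal methods \cite{NesUniv,JOTA} use \eqref{smooth} for arbitrarily small $\delta$, which they derive from H\"older continuity. Other results assume $\|g(y)-g(z)\|_*\leqslant L\|y-z\|+G$ \cite{JNT}, relative boundedness \cite{RelMon}, or a compact domain on which $g$ has bounded variation \cite{NOR}. In the unconstrained Euclidean case, \eqref{smooth} is equivalent to $\|g(y)-g(z)\|^2\leqslant L^2\|y-z\|^2+2L\delta$, so the known technique does remove the floor there. For the entropy, however, even $g=\nabla d$ is neither bounded nor relatively bounded.

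We assume \eqref{smooth} for a \emph{single} pair $(L,\delta)$ and reach every accuracy $\varepsilon>0$. For example, on the simplex with the entropy our method needs at most
\begin{equation}\label{headline}
O\Big(\frac L\mu\ln\frac{2R_0^2}{\varepsilon}+\frac{\delta(L+\delta)}{\mu^2\varepsilon}\Big)
\end{equation}
calls of $g$.

There are four sections. Sect.~\ref{sec:mod} introduces a modulus $\theta$ of the prox-function and estimates it for the standard setups. Sect.~\ref{sec:mp} contains the adaptive method and the main theorem. Sect.~\ref{sec:gen} treats arbitrary prox-functions, and Sect.~\ref{sec:low} proves lower bounds.

Our contributions are the following.
\begin{itemize}
\item We give a method without restarts that uses none of $L$, $\delta$, $\Omega$. For every prox-function it has the complexity given by \eqref{old}, up to constants. In addition, it multiplies the floor by $O(\theta(s,3\delta/L))$ when the number of calls is multiplied by $1/s$ (Theorem~\ref{th:main}, Corollary~\ref{cor:main}).
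\item For every prox-function in dimension $n$, we reach accuracy $\varepsilon$ in
$O\big(\min\{n,\kappa\}\ln\frac{2R_0^2}{\varepsilon}+n\ln(2\kappa+\frac{\delta}{\mu\varepsilon})\big)$ calls. Neither $X$ nor $g$ has to be bounded (Theorem~\ref{th:gen}).
\item For separable prox-functions we prove a lower bound in terms of the same modulus. It yields a necessary and sufficient condition for removing the floor at a dimension-free cost (Theorem~\ref{th:sep}, Corollary~\ref{cor:iff}). We also show that $n\ln\frac{\delta}{\mu\varepsilon}$ calls are necessary in general, up to constants (Theorem~\ref{th:box}).
\end{itemize}

Let us fix the notation. A \emph{prox-setup} is a pair $(X,d)$, where $d$ is convex and continuously differentiable on $X$, and the maximum
\[
F(p)=\max_{x\in X}\{\langle p,x\rangle-d(x)\}
\]
is attained for every $p\in E^*$. The last requirement only says that prox-steps are well defined. We do not assume that $d$ is strongly convex or that $X$ is closed; for the entropy, $X$ is the relative interior of the simplex. Put
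\begin{equation}\label{bregman}
V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle,\qquad W_p(x)=F(p)+d(x)-\langle p,x\rangle.
\end{equation}
If $w$ is a maximizer in $F(p)$, the first-order optimality condition gives
\begin{equation}\label{prox}
W_p(w)=0,\qquad W_p(x)\geqslant V(x,w)\quad\forall x\in X.
\end{equation}
Since $F$ is finite, every linear function is bounded above on $\{x\in X:V(x,w)\leqslant r\}$, so these sets are bounded. Finally,
\begin{equation}\label{gap}
\langle g(x),x-x_*\rangle\geqslant\mu V(x_*,x)\quad\forall x\in X.
\end{equation}
Indeed, let $x_t=x_*+t(x-x_*)$ with $0<t<1$. By \eqref{VI}, $\langle g(x_t),x-x_t\rangle\geqslant0$. Then \eqref{mon} gives $\langle g(x),x-x_t\rangle\geqslant\mu V(x_t,x)$, and we let $t\to0$.

\section{A Modulus of Smoothness for Prox-Setups}\label{sec:mod}

For $p,\xi\in E^*$, consider the second difference
\begin{equation}\label{delta}
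\begin{aligned}
\Delta_p(\xi)&=F(p+\xi)+F(p-\xi)-2F(p)\\
&=\max_{u,v\in X}\{\langle\xi,v-u\rangle-W_p(u)-W_p(v)\}.
\end{aligned}
\end{equation}
The following definition is modelled on the classical modulus of smoothness of a normed space, but involves no norm.

\begin{definition}
The \emph{modulus} of a prox-setup is
\[
\theta(s,r)=\sup\Big\{\frac{\Delta_p(s\xi)}{sr}:\ p,\xi\in E^*,\ \Delta_p(\xi)\leqslant r\Big\},\qquad 0<s\leqslant1,\ r>0.
\]
The setup has \emph{type} $(q,C,\rho)$, where $q\geqslant2$, $C>0$ and $0<\rho\leqslant\infty$, if
\[
\theta(s,r)^{q-1}\leqslant C(1+r/\rho)\,s\quad\text{for all }s,r.
\]
\end{definition}

The function $s\mapsto\Delta_p(s\xi)$ is convex, nonnegative and zero at $s=0$. Hence $\theta$ is nondecreasing in $s$, and $0\leqslant\theta\leqslant1$. The floor in \eqref{old} corresponds to the trivial bound $\theta\leqslant1$.

\begin{lemma}\label{lem:types}
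In every dimension, the following setups have the indicated types.
\begin{enumerate}
\item[(a)] The function $\frac1q\|x\|_q^q$ on $\mathbb R^n$, $1<q<\infty$: type $(\max\{2,q\},C_q,\infty)$, where $C_q$ depends only on $q$.
\item[(b)] The function $\sum_i x_i\ln x_i$ on the simplex, and $\tr(x\ln x)$ on positive definite matrices of unit trace: type $(2,2,2)$.
\item[(c)] Any prox-setup in which $d$ is a nondegenerate standard self-concordant function with domain $X$, such as a self-concordant barrier of a bounded set: type $(2,4,1)$.
\item[(d)] The function $\frac12\|x\|_2^2$ on the ball $\|x\|_2\leqslant D$: type $(2,28,D^2)$.
\end{enumerate}
A direct product of any number of setups of type $(q,C,\rho)$, with the sum of their prox-functions, has the same type. Multiplying $d$ by $c>0$ replaces $\rho$ by $c\rho$.
\end{lemma}

\begin{proof}
The last two claims hold because $\Delta$ is additive over the factors, and the modulus of $(X,cd)$ is $\theta(s,r/c)$. Below, $\Delta_p(\xi)\leqslant r$.

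(a) It suffices to take $n=1$. Then $F(p)=|p|^{q'}/q'$ with $q'=q/(q-1)$. The ratio of $\Delta_p(\xi)$ to $\xi^2(|p|+|\xi|)^{q'-2}$ is homogeneous of degree zero. It extends to a positive continuous function on $\{|p|+|\xi|=1\}$, so it lies between two positive constants. Hence $\Delta_p(s\xi)\leqslant C'_q s^{\min\{2,q'\}}\Delta_p(\xi)$, as required.

(b) There is a random variable $Z$ with $F(p+s\xi)-F(p)=\ln\mathbb Ee^{sZ}$ for $|s|\leqslant1$. For the simplex this is clear from $F(p)=\ln\sum_i e^{p_i}$. For matrices, $F(p)=\ln\tr e^p$, and we use Stahl's theorem \cite{Stahl}: if $A$ is Hermitian and $B$ is positive semidefinite, then $t\mapsto\tr e^{A-tB}$, $t\geqslant0$, is the Laplace transform of a positive measure $\nu$. Take $A=p+\xi$, $B=\xi+cI$ with large $c$, and $t=1-s$. This gives $\tr e^{p+s\xi}=\int e^{s(\lambda-c)}e^{c-\lambda}\,d\nu(\lambda)$, which is the required representation after normalization.

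Let $Y=|Z-Z'|$, where $Z'$ is an independent copy of $Z$. Then $\Delta_p(s\xi)=\ln\mathbb E\cosh(sY)$. The quantity $\cosh(sy)$ is an increasing concave function of $\cosh y$, because $\sinh(sy)/\sinh y$ is nonincreasing for $y>0$. Define $y_0>0$ by $\cosh y_0=e^r$, so that $y_0=r+\ln(1+\sqrt{1-e^{-2r}})\leqslant r+\sqrt{2r}$. By Jensen's inequality,
\[
\Delta_p(s\xi)\leqslant\ln\cosh(sy_0)\leqslant s^2y_0^2/2\leqslant s^2r(2+r).
\]

(c) The conjugate $F$ is standard self-concordant \cite{NN}. With $a=\langle\xi,\nabla^2F(p)\xi\rangle^{1/2}$, the standard bounds for such functions \cite[Theorems 4.1.7, 4.1.8]{NesBook} give
\[
\Delta_p(\xi)\geqslant\frac{a^2}{1+a},\qquad \Delta_p(s\xi)\leqslant\frac{s^2a^2}{1-sa}\quad\text{if }sa<1.
\]
The first inequality implies $a\leqslant r+\sqrt r$. If $sa\leqslant1/2$, then $\Delta_p(s\xi)\leqslant2s^2a^2\leqslant4s^2r(1+r)$. Otherwise $\Delta_p(s\xi)\leqslant sr\leqslant2s^2ar\leqslant4s^2r(1+r)$.

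(d) We may assume $s\leqslant1/7$. Let $y$ be the projection of $p$ onto the ball. Then $p=(1+\lambda)y$ with $\lambda\geqslant0$, and $\lambda=0$ unless $\|y\|=D$. Therefore
\[
W_p(x)=\tfrac12\|x-y\|^2+\lambda\langle y,y-x\rangle\geqslant\tfrac{1+\lambda}2\|x-y\|^2.
\]
For $x\in X\setminus\{y\}$, put $t=\min\{1/(14s),D/\|x-y\|\}\geqslant1/2$. Let $h=\pm t(x-y)$, with the sign chosen so that $\langle y,h\rangle\leqslant0$. The points $v=(1-\|h\|^2/D^2)y$ and $u=v+h$ lie in the ball. Also $\|v-y\|\leqslant\|h\|$ and $\|u-y\|\leqslant2\|h\|$. Hence
\[
W_p(u)+W_p(v)\leqslant\tfrac52(1+\lambda)\|h\|^2+tW_p(x)\leqslant7t^2W_p(x).
\]
By \eqref{delta}, $t|\langle\xi,x-y\rangle|\leqslant r+7t^2W_p(x)$. Consequently,
\[
s|\langle\xi,x-y\rangle|-W_p(x)\leqslant14s^2r+\frac{sr\|x-y\|}{D}-\frac{\|x-y\|^2}4\leqslant14s^2r+\frac{s^2r^2}{D^2}.
\]
By \eqref{delta} again, $\Delta_p(s\xi)$ is at most twice the right-hand side. \qed
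\end{proof}

\begin{remark}
The last part of the lemma covers the prox-functions $\mu_x\omega_x(x)+\mu_y\omega_y(y)$ of strongly convex-concave saddle point problems, whenever $\omega_x$ and $\omega_y$ are taken from the list.
\end{remark}

\section{Adaptive Mirror Prox with Two Extrapolation Steps}\label{sec:mp}

Fix $z\in X$ and $M>0$. Put $w_0=z$ and define
\begin{gather}
w_j\in\argmin_{x\in X}\{\langle g(w_{j-1}),x\rangle+MV(x,z)\},\quad j=1,2,\label{wj}\\
\err(w)=\max_{x\in X}\{\langle g(w),w-x\rangle-MV(x,z)\}.\label{err}
\end{gather}
Computing $\err(w)$ takes one prox-step. Both the iteration \eqref{wj} and the use of $\err$ in an acceptance test go back to Nemirovski \cite{Nem04}. For Lipschitz operators the first point $w_1$ is sufficient.

We use $w_2$ for the following reason. Condition \eqref{smooth} bounds the functional $g(y)-g(z)$ from one side only. The opposite bound involves the reversed divergence $V(z,y)$, which the first step does not control. After the second step, both divergences between $w_1$ and $w_2$ are small.

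\begin{lemma}\label{lem:key}
Let $g$ be monotone and satisfy \eqref{smooth}. If $M\geqslant L$, then $\err(w_1)\leqslant\delta$. If $M\geqslant2L$, then
\begin{equation}\label{key}
\min\{\err(w_1),\err(w_2)\}\leqslant6\delta\,\theta\Big(\frac{2L}M,\frac{3\delta}L\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $p_j=\nabla d(z)-g(w_{j-1})/M$, $W_j=W_{p_j}$ and $\xi_j=g(w_j)-g(w_{j-1})$. The point $w_j$ is a maximizer in $F(p_j)$, so
\[
MW_j(x)=\langle g(w_{j-1}),x-w_j\rangle+MV(x,z)-MV(w_j,z).
\]
It follows that
\begin{equation}\label{errj}
\err(w_j)=\max_{x\in X}\{\langle\xi_j,w_j-x\rangle-MW_j(x)\}-MV(w_j,z).
\end{equation}
By \eqref{smooth} and \eqref{prox},
\begin{equation}\label{xi1}
\langle\xi_1,w_1-x\rangle\leqslant LW_1(x)+LV(w_1,z)+\delta\quad\forall x\in X.
\end{equation}
For $M\geqslant L$ this gives $\err(w_1)\leqslant\delta-(M-L)V(w_1,z)$, which proves the first claim.

Now let $M\geqslant2L$. We may assume $\err(w_1)>0$, and then $LV(w_1,z)\leqslant\delta$. The function $MW_2-MW_1$ is affine with slope $\xi_1$, and it equals $MW_2(w_1)$ at $w_1$. Therefore \eqref{xi1} gives
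\[
MW_2(x)\geqslant(M-L)W_1(x)+MW_2(w_1)-2\delta\quad\forall x\in X.
\]
We use this inequality twice. Taking $x=w_2$ and applying \eqref{prox}, we get
\begin{equation}\label{sym}
LV(w_2,w_1)+LV(w_1,w_2)\leqslant2\delta.
\end{equation}
Dropping the term $MW_2(w_1)$, we get
\begin{equation}\label{transfer}
LW_1(x)\leqslant2LW_2(x)+2\delta\quad\forall x\in X.
\end{equation}
Next, apply \eqref{smooth} to the pair $w_1,w_2$ in both orders. For all $u,v\in X$,
\begin{align*}
\langle\xi_2,w_2-u\rangle&\leqslant LV(w_2,w_1)+LW_2(u)+\delta,\\
\langle\xi_2,v-w_1\rangle&\leqslant LV(w_1,w_2)+LW_1(v)+\delta.
\end{align*}
Add these inequalities. By monotonicity, $\langle\xi_2,w_2-w_1\rangle\geqslant0$. With \eqref{sym} and \eqref{transfer} we obtain
\[
\langle\xi_2,v-u\rangle\leqslant2L\big(W_2(u)+W_2(v)\big)+6\delta.
\]
By \eqref{delta}, this means that $\Delta_{p_2}(\xi_2/(2L))\leqslant3\delta/L$. Finally, \eqref{errj} and \eqref{delta} with $v=w_2$ give
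\[
\err(w_2)\leqslant M\Delta_{p_2}(\xi_2/M)\leqslant M\cdot\frac{2L}M\cdot\frac{3\delta}L\cdot\theta\Big(\frac{2L}M,\frac{3\delta}L\Big),
\]
which is \eqref{key}. \qed
\end{proof}

Algorithm~\ref{alg:mp} maintains an upper bound $U_k$ on $V(x_*,z_k)$ and accepts an error proportional to it. The update of $z_k$ is that of Cohen, Sidford and Tian \cite{CST}. The halving and doubling of $M$ follow \cite{NesUniv,Source}.

\begin{algorithm}[htp]
\caption{Adaptive Mirror Prox with two extrapolation steps.}\label{alg:mp}
\begin{algorithmic}[1]
\REQUIRE $\mu>0$, $z_0\in X$, $R_0>0$ with $V(x_*,z_0)\leqslant R_0^2$.
\STATE Set $U_0=R_0^2$, $M_{-1}=\mu$.
\FOR{$k\geqslant0$}
\STATE Set $M=\max\{\mu,M_{k-1}/2\}$.
\STATE \emph{Trial.} Compute $w_1,w_2$ by \eqref{wj} with $z=z_k$. Let $w$ be the one with the smaller value of \eqref{err}. If $\err(w)>\mu U_k/2$, double $M$ and repeat this step.
\STATE Set $M_k=M$ and
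\[
z_{k+1}\in\argmin_{x\in X}\{\langle g(w),x\rangle+M_kV(x,z_k)+\mu V(x,w)\},\quad U_{k+1}=\frac{M_k+\mu/2}{M_k+\mu}\,U_k.
\]
\ENDFOR
\ENSURE $z_k$, $U_k$.
\end{algorithmic}
\end{algorithm}

For $\tau>0$, define
\begin{equation}\label{Lambda}
\Lambda(\tau)=\inf\Big\{\frac{2L}s:\ \delta\min\big\{1,\,6\,\theta(s,3\delta/L)\big\}\leqslant\tau\Big\}.
\end{equation}
The infimum is taken over $s\in(0,1]$ and all pairs $L\geqslant\mu$, $\delta>0$ for which \eqref{smooth} holds. The function $\Lambda$ is nonincreasing, with values in $[2\mu,\infty]$.

\begin{theorem}\label{th:main}
Let $g$ satisfy \eqref{mon} and \eqref{smooth}. The iterates of Algorithm~\ref{alg:mp} satisfy $V(x_*,z_k)\leqslant U_k$. For every $\varepsilon\in(0,R_0^2)$, the inequality $U_k\leqslant\varepsilon$ holds after at most
\begin{equation}\label{integral}
\frac{32}\mu\int_{3\varepsilon/4}^{R_0^2}\Lambda\Big(\frac{\mu u}2\Big)\frac{du}u
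\end{equation}
calls of $g$. Each call is accompanied by $O(1)$ prox-steps.
\end{theorem}

\begin{proof}
Let $\Phi(x)=\langle g(w),x-w\rangle+M_kV(x,z_k)+\mu V(x,w)$. By \eqref{prox},
\[
(M_k+\mu)V(x_*,z_{k+1})\leqslant\Phi(x_*)-\Phi(z_{k+1}).
\]
By \eqref{gap}, $\Phi(x_*)\leqslant M_kV(x_*,z_k)$. By \eqref{err}, $-\Phi(z_{k+1})\leqslant\err(w)\leqslant\mu U_k/2$. Thus
\begin{equation}\label{rec}
(M_k+\mu)V(x_*,z_{k+1})\leqslant M_kV(x_*,z_k)+\mu U_k/2,
\end{equation}
and the first claim follows by induction.

Write \eqref{integral} as $32I$, and assume $I<\infty$. Consider an iteration with $U_k>\varepsilon$, and put $\Lambda_k=\Lambda(\mu U_k/2)$. These numbers are finite and nondecreasing in $k$. By Lemma~\ref{lem:key} and the monotonicity of $\theta$ in $s$, every trial with $M>\Lambda_k$ succeeds. By induction, $M_k\leqslant2\Lambda_k$. Hence
\[
\ln\frac{U_k}{U_{k+1}}\geqslant\frac{\mu}{2(M_k+\mu)}\geqslant\frac{\mu}{5\Lambda_k},\qquad
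\frac1\mu\int_{U_{k+1}}^{U_k}\Lambda\Big(\frac{\mu u}2\Big)\frac{du}u\geqslant\frac15.
\]
Since $U_{k+1}\geqslant3U_k/4>3\varepsilon/4$, the number $K$ of such iterations is at most $5I$.

Iteration $k$ makes at most $2+\log_2(M_k/M_{k-1})$ trials. It needs one call at $z_k$ and two calls per trial. Put $a=\Lambda(\mu\varepsilon/2)/\mu\geqslant2$. The total number of calls is at most $5K+2\log_2(2a)\leqslant25I+2a$. The part of the integral over $[3\varepsilon/4,\varepsilon]$ shows that $a\ln(4/3)\leqslant I$. Thus $2a\leqslant7I$. \qed
\end{proof}

\begin{corollary}\label{cor:main}
Let $g$ satisfy \eqref{mon}, and let \eqref{smooth} hold for one pair $(L,\delta)$. Let $N(\varepsilon)$ be the number of calls after which Algorithm~\ref{alg:mp} certifies $V(x_*,z_k)\leqslant\varepsilon$, where $0<\varepsilon<R_0^2$.
\begin{enumerate}
\item[(a)] For every prox-setup and every $s\in(0,1]$,
\[
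N(\varepsilon)\leqslant\frac{64\kappa}s\ln\frac{4R_0^2}{3\varepsilon}\qquad\text{whenever}\quad\varepsilon\geqslant\frac\delta\mu\min\Big\{3,\ 16\,\theta\Big(s,\frac{3\delta}L\Big)\Big\}.
\]
\item[(b)] For a setup of type $(q,C,\rho)$ and every $\varepsilon$,
\begin{equation}\label{typebound}
N(\varepsilon)\leqslant64\kappa\ln\frac{4R_0^2}{3\varepsilon}+64C\,\frac{L+3\delta/\rho}{\mu}\Big(\frac{16\delta}{\mu\varepsilon}\Big)^{q-1}.
\end{equation}
\end{enumerate}
In particular, \eqref{headline} holds for the setups (b) and (c) of Lemma~\ref{lem:types} and for their products.
\end{corollary}

\begin{proof}
In (a), $\Lambda(\mu u/2)\leqslant2L/s$ for all $u\geqslant3\varepsilon/4$. In (b), take
\[
s=\min\Big\{1,\ \frac{(\tau/6\delta)^{q-1}}{C(1+3\delta/(L\rho))}\Big\}
\]
in \eqref{Lambda}. This gives $\Lambda(\tau)\leqslant2L+2C(L+3\delta/\rho)(6\delta/\tau)^{q-1}$. Substitute this bound into \eqref{integral} and use $q-1\geqslant1$. \qed
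\end{proof}

\begin{remark}
Part (a) with $s=1$ recovers the complexity given by \eqref{old}, up to absolute constants, without knowledge of $\delta$. An incorrect $R_0$ does not destroy convergence: for any $U_0>0$, inequality \eqref{rec} gives $V(x_*,z_k)\leqslant U_k\max\{1,V(x_*,z_0)/U_0\}$.
\end{remark}

\begin{remark}
For H\"older operators with exponent $\nu<1$, such as those of the saddle point problems in \cite{Source}, condition \eqref{smooth} holds for all $\delta$ with a constant of the form $L=L_0+H\delta^{-\beta}$. Here $L_0\geqslant\mu$ and $\beta=\frac{1-\nu}{1+\nu}$. For any prox-setup, \eqref{integral} is then
\[
O\Big(\frac{L_0}\mu\ln\frac{2R_0^2}\varepsilon+\frac{H}{\beta\mu(\mu\varepsilon)^\beta}\Big).
\]
Setting $\delta=\mu\varepsilon/2$ in \eqref{old} would multiply the second term by a logarithm in place of $1/\beta$.
\end{remark}

\section{Removing the Error Floor for an Arbitrary Prox-Function}\label{sec:gen}

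The modulus need not tend to zero as $s\to0$. In that case we switch to the center of gravity method of Levin and Newman (see \cite{NY}), with accuracy certificates as in \cite{NOR}. The usual analysis of this method needs a bounded domain and a bound on the variation of $g$, and we are given neither. Algorithm~\ref{alg:cg} therefore constructs a localization set on which \eqref{mon} and \eqref{smooth} provide a substitute. Let $n=\dim X\geqslant1$.

\begin{algorithm}[htp]
\caption{Algorithm~\ref{alg:mp} followed by central cuts.}\label{alg:cg}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon>0$, $\mu>0$, $z_0\in X$, $R_0>0$ with $V(x_*,z_0)\leqslant R_0^2$.
\STATE Run Algorithm~\ref{alg:mp}. If $U_k\leqslant\varepsilon$, return $z_k$. If a trial with $M\geqslant n\mu$ fails first, interrupt the run and set $z=z_k$, $U=U_k$.
\STATE For $M=\mu,2\mu,4\mu,\dots$, compute $w=w_1$ by \eqref{wj}, until $\err(w)\leqslant MU$. Set $A=2MU$ and
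\[
Q_0=\{x\in X:\ \mu V(x,w)\leqslant\langle g(w),w-x\rangle\leqslant A\}.
\]
\STATE For $i=0,1,\dots$, let $x_i$ be the center of gravity of $Q_i$ in the affine hull of $Q_0$, and set $Q_{i+1}=\{x\in Q_i:\langle g(x_i),x_i-x\rangle\geqslant0\}$. Stop when there are weights $\lambda_0,\dots,\lambda_i\geqslant0$ with unit sum such that
\begin{equation}\label{cert}
\sum\nolimits_j\lambda_j\langle g(x_j),x_j-x\rangle\leqslant\mu\varepsilon\quad\forall x\in Q_0.
\end{equation}
\ENSURE $\hat x\in\argmin_{x\in X}\sum_j\lambda_jV(x,x_j)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:gen}
Let $(X,d)$ be any prox-setup, let $g$ satisfy \eqref{mon} and \eqref{smooth}, and let $0<\varepsilon<R_0^2$. Algorithm~\ref{alg:cg} returns a point $\hat x$ with $V(x_*,\hat x)\leqslant\varepsilon$ after
\begin{equation}\label{genbound}
O\Big(\min\{n,\kappa\}\ln\frac{2R_0^2}\varepsilon+n\ln\Big(2\kappa+\frac\delta{\mu\varepsilon}\Big)\Big)
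\end{equation}
calls of $g$, with an absolute constant in $O(\cdot)$.
\end{theorem}

\begin{proof}
\emph{Step 1.} All trials have $M<2n\mu$. While $U_k\geqslant2\delta/\mu$, Lemma~\ref{lem:key} also gives $M_k\leqslant2L$. Thus $U_k$ is halved in $O(\min\{n,\kappa\})$ iterations above the level $2\delta/\mu$, and in $O(n)$ iterations below it. Counting trials as in Theorem~\ref{th:main}, we see that the cost of this step is within \eqref{genbound}. If the run is interrupted, then $\varepsilon<U\leqslant R_0^2$, and Lemma~\ref{lem:key} shows that
\begin{equation}\label{alt}
\kappa>n\quad\text{or}\quad U<2\delta/\mu.
\end{equation}

\emph{Step 2.} By Lemma~\ref{lem:key}, the search ends with $M\leqslant2\max\{L,\delta/U\}$. It takes $O(\ln(2\kappa+\frac\delta{\mu\varepsilon}))$ calls, and $A\leqslant4(LU+\delta)$. The set $Q_0$ is convex and contains $w$. It is bounded, because $V(\cdot,w)\leqslant A/\mu$ on it. It also contains $x_*$, by \eqref{gap} and the inequality
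\[
\langle g(w),w-x_*\rangle\leqslant\err(w)+MV(x_*,z)\leqslant A.
\]

Let $Q'=w+(Q_0-w)/\kappa\subset Q_0$ and $B=2A+\delta$. We claim that
\begin{equation}\label{semi}
\langle g(x),v'-x\rangle\leqslant B\quad\forall x\in Q_0,\ v'\in Q'.
\end{equation}
Write $v'=w+(v-w)/\kappa$ with $v\in Q_0$. By \eqref{smooth}, \eqref{mon} and the definition of $Q_0$, respectively,
\begin{align*}
\langle g(x)-g(w),v'-w\rangle&\leqslant\mu V(w,x)+\mu V(v,w)+\delta/\kappa,\\
\langle g(x)-g(w),w-x\rangle&\leqslant-\mu V(w,x),\\
\langle g(w),v'-x\rangle&=\langle g(w),w-x\rangle-\langle g(w),w-v\rangle/\kappa\leqslant A.
\end{align*}
Since $\mu V(v,w)\leqslant A$, the sum of these three inequalities gives \eqref{semi}.

\emph{Step 3.} If some $g(x_i)$ is constant as a functional on $Q_0$, then \eqref{cert} holds with $\lambda_i=1$. Otherwise we use Gr\"unbaum's theorem \cite{Grun}: a half-space whose boundary passes through the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume.

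Let $\alpha=\mu\varepsilon/(B+\mu\varepsilon)$ and $N=\lfloor3n\ln(\kappa/\alpha)\rfloor+1$, and suppose that $N$ cuts have been made. For any $y\in Q_0$, the set $(1-\alpha)y+\alpha Q'$ lies in $Q_0$ and has at least a fraction $(\alpha/\kappa)^n>(1-1/e)^N$ of its volume. So one of its points, say $(1-\alpha)y+\alpha v'$, is cut off at some step $j<N$. By \eqref{semi},
\[
\langle g(x_j),x_j-y\rangle<\frac\alpha{1-\alpha}\langle g(x_j),v'-x_j\rangle\leqslant\frac{\alpha B}{1-\alpha}=\mu\varepsilon.
\]
Thus $\min_j\langle g(x_j),x_j-y\rangle\leqslant\mu\varepsilon$ on the closure of $Q_0$. The minimax theorem now provides weights satisfying \eqref{cert}. Since $B\leqslant9(LU+\delta)$,
\[
N=O\Big(n\ln\Big(2\kappa+\frac\delta{\mu\varepsilon}\Big)+n\ln\frac U\varepsilon\Big).
\]
This is within \eqref{genbound} in both cases of \eqref{alt}.

Finally, by \eqref{prox}, \eqref{gap} and \eqref{cert} at $x=x_*$, we have $V(x_*,\hat x)\leqslant\sum_j\lambda_jV(x_*,x_j)\leqslant\varepsilon$. \qed
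\end{proof}

\begin{remark}
Theorem~\ref{th:gen} bounds only the number of operator calls. Unlike Algorithm~\ref{alg:mp}, Algorithm~\ref{alg:cg} needs centers of gravity, which are expensive to compute.
\end{remark}

\section{Lower Complexity Bounds}\label{sec:low}

In this section a \emph{method} is any deterministic algorithm that knows the setup, the starting point and all the constants. It accesses $g$ only through its values, and it may output any point of $X$. The term $\kappa\ln(R_0^2/\varepsilon)$ is known to be necessary for large $\kappa$ in Euclidean spaces of large dimension, already when $\delta=0$ \cite{ZHZ}. We therefore study the terms containing $\delta$. Both proofs use the resisting oracle of Nemirovski and Yudin \cite{NY} (see also \cite{GN}), which fixes one hidden sign per call.

\subsection{Separable prox-functions}

Call a setup \emph{separable} if its domain is a product of intervals $I_l$ and its prox-function is a sum of univariate functions $\phi_l$. The usual maximum of linear functions need not satisfy \eqref{smooth} for such a setup. We replace the linear functions by bounded ones adapted to the $\phi_l$. One additional Euclidean coordinate converts an error in the objective into an error in $V$.

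\begin{theorem}\label{th:sep}
Let $(X_0,d_0)$ be a separable setup with modulus $\theta$. Let $L\geqslant3\mu$, $\delta>0$, $c=10^{-4}$, and let $N\geqslant\kappa$ be an integer. Consider
\[
X=X_0^N\times\mathbb R,\qquad d(x_1,\dots,x_N,t)=\sum_{i=1}^Nd_0(x_i)+\frac{t^2}2.
\]
There is a point $z_0\in X$ with the following property. For every method making at most $N$ calls, there is an operator satisfying \eqref{mon}, \eqref{smooth} and $V(x_*,z_0)\leqslant\delta/\mu$ for which the output $\hat x$ obeys
\[
V(x_*,\hat x)\geqslant c\,\frac\delta\mu\,\theta\Big(\frac{c\kappa}N,\frac{3\delta}L\Big).
\]
\end{theorem}

\begin{proof}
Put $s=c\kappa/N$ and $r=3\delta/L$. We may assume $\theta(s,r)>0$. In the setup $(X_0,d_0)$, choose $p,\xi$ with $\Delta_p(\xi)\leqslant r$ and $\Delta_p(s\xi)\geqslant sr\theta(s,r)/2$. Write $W=W_p$. Let $y$ and $y^\pm$ be maximizers in $F(p)$ and $F(p\pm s\xi)$, chosen to agree in the coordinates where $\xi_l=0$. Put $\gamma=\frac14\langle\xi,y^+-y^-\rangle$. Since $\Delta_p(s\xi)=4s\gamma-W(y^+)-W(y^-)$,
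\begin{equation}\label{gamma}
\gamma\geqslant r\theta(s,r)/8,\qquad W(y^\pm)\leqslant4s\gamma.
\end{equation}

\emph{Auxiliary functions.} For $u\in I_l$, let $v_l(u)=\phi_l'(u)-p_l$ and $a_l=|\xi_l|$. Define $\chi=\sum_l\chi_l$ and $\psi=\sum_l\psi_l$ by
\[
\chi_l'=\sign(\xi_l)\min\{a_l/2,(a_l-|v_l|)_+\},\qquad\psi_l'=\sign(v_l)\,(|v_l|-a_l/2)_+,
\]
normalized by $\psi_l(y_l)=0$ and $\chi(y^+)=-\chi(y^-)$. They have three properties.

(i) The derivatives $\psi_l'$ and $\psi_l'\pm\chi_l'$ are nondecreasing $2$-Lipschitz functions of $v_l$. Hence $\psi$ and $\psi\pm\chi$ are convex, and their Bregman divergences are at most twice that of $d_0$.

(ii) We have $v_l\geqslant0$ to the right of $y_l$ and $v_l\leqslant0$ to its left, so $\psi\geqslant0$. The point $y_l$ lies between $y_l^-$ and $y_l^+$, and $|v_l|\leqslant sa_l\leqslant a_l/2$ strictly between these two points. Hence $\psi(y^\pm)=0$ and $\chi(y^\pm)=\pm\gamma$.

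(iii) Computing the maximum in \eqref{delta} coordinatewise gives
\[
\Delta_p(\xi)=\sum_l\int_{I_l}(a_l-|v_l(u)|)_+\,du.
\]
So the oscillation of $\chi$ is at most $r$. As $\chi$ takes both signs, $|\chi|\leqslant r$. In particular, $\gamma\leqslant r$.

\emph{The operator.} Let $L'=L/12$, and define $T>0$ by $3\mu T^2=L'\gamma$. For signs $\sigma_0,\dots,\sigma_N$, put
\begin{gather*}
b_0=\mu T^2\big(\sigma_0\sin(t/T)-2\big),\qquad b_j=L'\sigma_j\chi(x_j)\quad(1\leqslant j\leqslant N),\\
f_j=\sum_{i=1}^N\big(\mu W(x_i)+L'\psi(x_i)\big)+\mu t^2+b_j,\qquad f=\max_{0\leqslant j\leqslant N}f_j.
\end{gather*}
At each point, let $g$ be the gradient of an active $f_j$; the choice is specified below. By (i) and $L\geqslant3\mu$, both $f_j-\mu d$ and $Ld-f_j$ are convex. Thus $g-\mu\nabla d$ is a subgradient of the convex function $f-\mu d$, which gives \eqref{mon}.

By (iii), $|b_j|\leqslant L'r$ for all $j$, so $f-f_j\leqslant2L'r=\delta/2$. Hence, for all $u,v\in X$,
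\[
0\leqslant V_f(u,v):=f(u)-f(v)-\langle g(v),u-v\rangle\leqslant LV(u,v)+\delta/2.
\]
Now \eqref{smooth} follows from $\langle g(v)-g(z),v-u\rangle=V_f(v,z)+V_f(u,v)-V_f(u,z)$.

\emph{The solution.} The function $f$ attains its minimum on $X$. Indeed, it is coercive in $t$. Outside the compact interval between the $l$th coordinates of maximizers in $F(p\pm\xi)$, the function $\chi_l$ is constant on each side, while $W$ and $\psi$ do not decrease away from the interval. Any minimizer $x_*$ of $f$ solves \eqref{VI}.

The function $\zeta(t)=\mu t^2+b_0(t)$ is $\mu$-strongly convex. Its minimizer is $t_0=-\sigma_0\tau T$, where $2\tau=\cos\tau$, so $0.4<\tau<0.5$. Consider the point with $x_i=y^{-\sigma_i}$ and $t=t_0$. There $b_j=-3\mu T^2\leqslant b_0$ for $j\geqslant1$. By \eqref{gamma} and $4Ns\gamma=144cT^2$,
\[
\min f\leqslant\zeta(t_0)+4\mu Ns\gamma\leqslant\zeta(t_0)+\mu T^2/50.
\]
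On the other hand, $f\geqslant\mu\sum_iW(x_i)+\zeta(t)$ everywhere. The minimizer $x_*=(x_{*1},\dots,x_{*N},t_*)$ therefore satisfies
\[
\sum_iW(x_{*i})+\tfrac12(t_*-t_0)^2\leqslant T^2/50.
\]
It follows that $0.2\,T\leqslant-\sigma_0t_*\leqslant0.7\,T$. For $z_0=(y,\dots,y,0)$ we also get $V(x_*,z_0)\leqslant T^2=\kappa\gamma/36\leqslant\delta/\mu$.

\emph{The resisting oracle.} At the $k$th call, choose among the unused indices $i\geqslant1$ an index $i_k$ with the largest $|\chi(x_i)|$. Fix $\sigma_{i_k}$ so that $b_{i_k}\geqslant0$ at the query point. Define $g$ by the first active function in the order $i_1,\dots,i_N,0$. Since $b_0<0$, one of $f_{i_1},\dots,f_{i_k}$ is active at the $k$th query, whatever the remaining signs are. So the answers are consistent and do not depend on $\sigma_0$.

Choose $\sigma_0$ so that $\sigma_0\hat t\geqslant0$, where $\hat t$ is the last coordinate of the output. By \eqref{gamma},
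\[
V(x_*,\hat x)\geqslant\frac{T^2}{50}=\frac{\kappa\gamma}{1800}\geqslant\frac{\delta\,\theta(s,r)}{4800\mu}.
\]
This proves the theorem. \qed
\end{proof}

\begin{corollary}\label{cor:iff}
Let $(I,\phi)$ be a one-dimensional prox-setup, and let $\theta_\phi$ be the supremum over $m$ of the moduli of $(I^m,\sum_i\phi(x_i))$. Let $L\geqslant3\mu$ and $R_0^2\geqslant\delta/\mu$. Consider the class \eqref{mon}--\eqref{smooth} on the setups $(I^m\times\mathbb R,\ \sum_i\phi(x_i)+t^2/2)$. Every accuracy $\varepsilon>0$ is attainable in a number of calls independent of $m$ if and only if
\[
\lim_{s\to0}\theta_\phi(s,3\delta/L)=0.
\]
In that case Algorithm~\ref{alg:mp} attains it.
\end{corollary}

\begin{proof}
The moduli of these setups are at most $\theta_\phi(s,r)+s$. So Corollary~\ref{cor:main}(a) proves sufficiency. Suppose that the limit is $\theta_0>0$. For any $N\geqslant\kappa$, apply Theorem~\ref{th:sep} to a power $X_0=I^k$ with $\theta(c\kappa/N,3\delta/L)\geqslant\theta_0/2$. The error is at least $c\delta\theta_0/(2\mu)$, regardless of $N$. \qed
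\end{proof}

\begin{remark}
Theorem~\ref{th:sep} shows that the second term of \eqref{typebound} has the optimal order for small $\mu\varepsilon/\delta$.

For $d_0(x)=|x|^q/q$ with $q\geqslant2$, the choice $p=0$ gives $\theta(s,r)\geqslant s^{1/(q-1)}$. The number of calls must therefore be at least of order $\kappa(\delta/\mu\varepsilon)^{q-1}$.

For the entropy on the two-point simplex, parametrized by $(-1,1)$, we have $\Delta_0(\xi)=2\ln\cosh\xi$. If $\Delta_0(\xi)=r$ with $\xi>0$, then $\xi\geqslant\max\{\sqrt r,r/2\}$ and $\Delta_0(s\xi)\geqslant\frac45\min\{s^2\xi^2,s\xi\}$. Thus $\theta(s,r)\geqslant\frac17\min\{1,s(1+r)\}$. The number of calls must be at least of order $\delta(L+\delta)/(\mu^2\varepsilon)$. In particular, the term $\delta^2$ cannot be dropped for setups of type $(2,2,2)$.
\end{remark}

\subsection{Dependence on the dimension}

In the next example, a rescaling of the coordinates turns $d$ into the Euclidean prox-function on a box. So strong convexity of $d$ alone does not make the floor removable at a dimension-free cost.

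\begin{theorem}\label{th:box}
Let $n\geqslant2$, $L\geqslant\mu$ and $J=\lfloor\log_8\frac\delta{300\mu\varepsilon}\rfloor\geqslant1$. Put $m=n-1$ and
\[
X=[-2,2]^m\times[-1,1],\qquad d(x,t)=\frac\varepsilon{4m}\|x\|_2^2+8\varepsilon t^2,\qquad z_0=0.
\]
For every method making at most $mJ$ calls, there is an operator satisfying \eqref{mon}, \eqref{smooth} and $V(x_*,z_0)\leqslant9\varepsilon$ for which the output obeys $V(x_*,\hat x)>\varepsilon$.
\end{theorem}

\begin{proof}
For $\sigma_0,\dots,\sigma_{J-1}\in\{\pm1\}^m$ and $\sigma\in\{\pm1\}$, put $c_0=0$, $c_{j+1}=c_j-4^{-j}\sigma_j$, and
\begin{gather*}
h_j(x)=2^{-j}\big(\|x-c_{j+1}\|_\infty-4^{-j}/3\big),\\
f(x,t)=\max\big\{h_0(x),\dots,h_{J-1}(x),\ 8^{-J}(1-\sigma t)/2\big\}.
\end{gather*}
The function $f$ is a maximum of affine functions, each with oscillation at most $4$ on $X$. Let $g=\mu\nabla d+\frac\delta8f'$, where $f'$ is the gradient of an active affine piece. Then \eqref{mon} holds. So does \eqref{smooth}, because $\nabla d$ satisfies it with constants $(1,0)$, and the second summand contributes at most $\delta$.

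The solution $x_*$ is the minimizer of $\mu d+\frac\delta8f$; let $t_*$ be its last coordinate. We have $0\leqslant d\leqslant9\varepsilon$ on $X$, so $V(x_*,z_0)\leqslant9\varepsilon$. Since $\|c_J-c_{j+1}\|_\infty\leqslant4^{-j}/3$, we have $f(c_J,\sigma)=0$, and the minimum is at most $9\mu\varepsilon$. If $\sigma t\leqslant1/2$, then $\frac\delta8f\geqslant8^{-J}\delta/32>9\mu\varepsilon$. Hence $\sigma t_*>1/2$.

Split the calls into $J$ stages of $m$ calls each. At a query $(x,t)$ of stage $j$, take the coordinate $i$ with the largest $|x_i-c_{j,i}|$ among those not yet used in this stage. Choose $\sigma_{j,i}$ so that $|x_i-c_{j+1,i}|=|x_i-c_{j,i}|+4^{-j}$. Then $D:=\|x-c_{j+1}\|_\infty\geqslant4^{-j}$. Moreover, this norm is attained at a used coordinate, whatever the other signs are.

If $j+1<J$, then $\|x-c_{j+2}\|_\infty\geqslant4^{-j-1}$ and
\[
h_{j+1}(x)\leqslant2^{-j-1}(D+4^{-j}/6)<2^{-j}(D-4^{-j}/3)=h_j(x).
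\]
By induction, all later functions $h_l$ are inactive at the query. So is the last piece of $f$, since $h_j(x)\geqslant\frac238^{-j}>8^{-J}$.

Let $f'$ always use the active piece that was determined first. Then the answers are consistent and do not depend on $\sigma$. Choose $\sigma$ with $\sigma\hat t\leqslant0$, where $\hat t$ is the last coordinate of the output. We get $V(x_*,\hat x)\geqslant8\varepsilon(t_*-\hat t)^2>2\varepsilon$. \qed
\end{proof}

\begin{remark}
Suppose that we start at the floor, $R_0^2=\delta/\mu$, and that $\varepsilon\leqslant10^{-4}\delta/L$. By Theorems~\ref{th:gen} and~\ref{th:box}, the worst-case complexity over all setups of dimension $n\geqslant2$ is $\Theta\big(n\ln\frac\delta{\mu\varepsilon}\big)$. For $10^{-4}\delta/L<\varepsilon\leqslant10^{-4}\delta/\mu$, the two bounds may differ by a factor $O(\ln2\kappa)$. We do not know whether this factor is necessary.
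\end{remark}

\section*{Conclusion}

The error $\delta/\mu$ in the estimates of \cite{Source} can be removed under the same assumptions on the operator, at a cost determined by the prox-setup. For the setups of Lemma~\ref{lem:types}, a second extrapolation step in Mirror Prox gives a dimension-free rate, with no knowledge of $L$ or $\delta$. For separable prox-functions, the modulus $\theta$ decides whether such a rate exists. For arbitrary prox-functions, the additional number of calls is linear in the dimension and logarithmic in the accuracy, and neither dependence can be improved. Our methods still use $\mu$, and our lower bounds are proved for deterministic methods only.

\begin{thebibliography}{99}

\bibitem{Source} Ablaev, S.S., Titov, A.A., Stonyakin, F.S., Alkousa, M.S., Gasnikov, A.V.: Some adaptive first-order methods for variational inequalities with relatively strongly monotone operators and generalized smoothness. arXiv:2207.09544 (2022)

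\bibitem{Follow} Ablaev, S.S., Stonyakin, F.S., Alkousa, M.S., Pasechnyuk, D.A.: Adaptive methods for variational inequalities with relatively smooth and relatively strongly monotone operators. arXiv:2308.00468 (2023)

\bibitem{CST} Cohen, M.B., Sidford, A., Tian, K.: Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. arXiv:2011.06572 (2020)

\bibitem{Grun} Gr\"unbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. \textbf{10}, 1257--1261 (1960)

\bibitem{GN} Guzm\'an, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity \textbf{31}(1), 1--14 (2015)

\bibitem{JST} Jin, Y., Sidford, A., Tian, K.: Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. arXiv:2202.04640 (2022)

\bibitem{JNT} Juditsky, A., Nemirovski, A., Tauvel, C.: Solving variational inequalities with stochastic mirror-prox algorithm. Stochastic Systems \textbf{1}(1), 17--58 (2011)

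\bibitem{Nem04} Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. \textbf{15}(1), 229--251 (2004)

\bibitem{NOR} Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. \textbf{35}(1), 52--78 (2010)

\bibitem{NY} Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)

\bibitem{NesBook} Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)

\bibitem{NesUniv} Nesterov, Y.: Universal gradient methods for convex optimization problems. Math. Program. \textbf{152}, 381--404 (2015)

\bibitem{NN} Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)

\bibitem{Stahl} Stahl, H.R.: Proof of the BMV conjecture. Acta Math. \textbf{211}(2), 255--290 (2013)

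\bibitem{JOTA} Stonyakin, F., Gasnikov, A., Dvurechensky, P., Alkousa, M., Titov, A.: Generalized Mirror Prox for monotone variational inequalities: universality and inexact oracle. arXiv:1806.05140 (2018)

\bibitem{RelMon} Stonyakin, F.S., Titov, A.A., Makarenko, D.V., Alkousa, M.S.: Some methods for relatively strongly monotone variational inequalities. arXiv:2109.03314 (2021)

\bibitem{Inex} Stonyakin, F., Tyurin, A., Gasnikov, A., et al.: Inexact relative smoothness and strong convexity for optimization and variational inequalities by inexact model. arXiv:2001.09013 (2020)

\bibitem{VB} Vyas, A., Bullins, B.: Mirror-free proximal methods. arXiv:2603.20918 (2026)

\bibitem{ZHZ} Zhang, J., Hong, M., Zhang, S.: On lower iteration complexity bounds for the convex concave saddle point problems. Math. Program. \textbf{194}, 901--935 (2022)

\end{thebibliography}

\end{document}
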